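\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\e}{\epsilon}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Size-aware scheduling in an overloaded,\\ partially lossy queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server is shared by \emph{eager} jobs, which are lost unless served on arrival, and \emph{tolerant} jobs, which queue. Chaudhary, Kavitha and Nair characterized the fluid-limit tradeoff between eager blocking and tolerant delay for schedulers that are blind to job sizes. We determine how far the tradeoff improves when tolerant sizes are known on arrival. We consider the overloaded regime, where the tolerant queue is stable only if eager admissions are curtailed. Suppose the blocking probability must be within $\delta$ of its infimum. For exponential tolerant sizes, the optimal mean tolerant occupancy falls from $\log_\kappa(1/\delta)+O(1)$ to $\log_\kappa\log(1/\delta)+O(1)$, with the same explicit base~$\kappa$. More generally, for tolerant sizes with finite variance and a regular tail (including bounded, gamma, Weibull, lognormal and Pareto laws), an explicit recursion gives the optimum up to an \emph{additive} constant. The lower bound covers all non-anticipating schedulers with a steady state. It is attained by a workload threshold combined with shortest-remaining-processing-time service. The results hold in the fluid limit and, for exponential eager sizes, at every finite time scale.
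\end{abstract}

\section{Introduction}

We study a server with two classes of customers. An eager customer is either taken into service at once or blocked, and the class is judged by its blocking probability $P_B$. Tolerant customers wait, and their class is judged by its mean occupancy $E[N]$, or equivalently its mean sojourn time.

Chaudhary, Kavitha and Nair \cite{CKN} analysed this system in the short-frequent-jobs (SFJ) limit, where the eager class becomes a fluid. They showed that the Pareto frontier of $(P_B,E[N])$ is spanned by policies that block eager customers when the tolerant \emph{occupancy} exceeds a threshold. Their tolerant jobs have exponential sizes, which the scheduler does not see. We ask how far the frontier moves when it does see them.

We consider loads at which the tolerant queue is stable on its own, but unstable if as many eager customers as possible are admitted. Assumption {\bf B}.4 of \cite{CKN} excludes these loads and thereby keeps the frontier bounded. In our regime the frontier is unbounded: $E[N]$ diverges as $P_B$ approaches its infimum $P_B^0$. With exponential sizes and $P_B=P_B^0+\delta$, occupancy thresholds give $E[N]=\log_\kappa(1/\delta)+O(1)$ for an explicit $\kappa>1$, and no size-blind scheduler does better. We prove that with known sizes the optimum is
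\[
E[N]=\log_\kappa\log(1/\delta)+O(1).
\]
Thus size information replaces the optimal mean occupancy by its logarithm. This can be achieved without pre-emption among tolerant jobs.

The reason is that blocking is near its infimum only if the server is almost never idle. This calls for a stock of tolerant work of order $\log(1/\delta)$, which a size-aware scheduler can keep in a few large jobs. Large jobs arrive rarely, so each must be shielded from service by enough work in smaller jobs. The shielding requirement limits how fast the sizes in the queue can grow, and leads to a scalar recursion.

For finite-variance size distributions with a regular tail, we show that the number of steps of this recursion equals the optimal $E[N]$ up to an additive constant. For Pareto and lognormal sizes it is the iterated logarithm $\log^*(1/\delta)$. A one-parameter family of policies attains the bound: admit eager customers when the tolerant \emph{workload} is at most $w$, and serve tolerant jobs by shortest remaining processing time (SRPT). When eager sizes are exponential, none of this requires a separation of time scales.

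Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the main results and the lemmas behind them. Section~\ref{sec:pareto} draws the consequences for the Pareto frontier, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\subsection*{Related Literature}

The closest work is \cite{CKN}, which extends the analysis of static schedulers in \cite{KNS}.

Logarithmic tradeoffs are well known for size-blind control of a queue that can be overloaded \cite{TX,SSX,QV}. The size-blind formula above is of this type, and serves only as our baseline. Spencer, Sudan and Xu \cite{SSX} showed that knowledge of the \emph{future} reduces the logarithm to a constant in their admission control model. Our schedulers know nothing about future arrivals, and cannot reject tolerant jobs.

SRPT minimizes the queue length for a given service process \cite{Schrage}. In an uncontrolled M/M/1 queue in heavy traffic, it improves on size-blind scheduling by a logarithmic factor \cite{Bansal}; see \cite{LWZ,Puha,BBP} for other distributions. The much larger gain found here comes from combining SRPT with control of the workload. Workload thresholds for the service speed are classical \cite{Cohen}. SRPT with speed scaling is constant-competitive for the sum of delay and energy \cite{BCP}, but a guarantee of that form does not resolve the gap $\delta$. We know of no published additive-constant characterization of the size-aware tradeoff.

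We borrow three tools: exponential martingales in the style of Kingman \cite{Kingman}, the standard observation that SRPT lets only one job at a time cross a given size level, and, for bounded sizes, the representation of the queue length as an integral of truncated workloads \cite{SGH,BBP}.

\section{System Description}\label{sec:model}

The server has unit speed. Eager customers arrive as a Poisson process of rate $\lambda_\e$ and have exponential sizes of rate $\mu_\e$; let $\rho_\e=\lambda_\e/\mu_\e$. An admitted eager job must be served at speed at least $c_{\min}\in(0,1]$ until it completes. The eager occupancy $X$ is therefore at most $K=\lfloor1/c_{\min}\rfloor$.

Tolerant customers arrive as an independent Poisson process of rate $\lambda_\tau$. Their sizes are i.i.d.\ copies of $B>0$, with $E[B^2]<\infty$; let $\rho_\tau=\lambda_\tau E[B]$. We write $N$ for the number of tolerant jobs present and $W$ for their total remaining size.

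\subsection{Schedulers}

At each instant a scheduler chooses an eager admission probability $p$ and a total eager speed $s$. Here $s\in[c_{\min}X,1]$ if $X\ge1$, and $s=0$ if $X=0$. It divides a speed of at most $1-s$ among the tolerant jobs in any way it likes. It may randomize, and it may use the whole past, including the sizes of all tolerant jobs that have arrived. It does not see eager sizes or future arrivals.

A scheduler is \emph{admissible} if its state and controls have a stationary version with $E[N]<\infty$. All probabilities below refer to this steady state. A scheduler is \emph{size-blind} if it learns the size of a tolerant job only when the job completes. Flow balance for the eager class gives
\begin{equation}\label{eq:flow}
E[s]=\rho_\e(1-P_B).
\end{equation}

The \emph{greedy} control admits whenever $X<K$ and shares the whole server equally among the eager jobs present. Under it $X$ is an M/M/1/$K$ queue, which leaves the tolerant class an average speed of
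\[
\nu=(1+\rho_\e+\dots+\rho_\e^K)^{-1}.
\]

We also treat the \emph{limit system}, which corresponds to the SFJ limit $\mu_\e\to\infty$ of \cite{CKN}. It has no variable $X$. The scheduler chooses $s\in[0,1-\nu]$ directly, $P_B$ is defined by \eqref{eq:flow}, and the greedy control is $s=1-\nu$. \emph{Every result below holds both for each finite $\mu_\e$ and for the limit system.}

\medskip\noindent{\bf Workload threshold policy WT($w$):} Use the greedy control while $W\le w$. While $W>w$, block all eager arrivals and serve any remaining eager jobs at total speed one (in the limit system, set $s=0$). All leftover capacity goes to the tolerant queue. That queue is served either by SRPT or by non-pre-emptive shortest job first (SJF).

\subsection{The overloaded regime}

We assume throughout that
\begin{equation}\label{eq:overload}
\nu<\rho_\tau<1 .
\end{equation}
In the notation of \cite{CKN}, the largest tolerant load factor $\bar\rho=\rho_\tau/\nu$ exceeds one. All tolerant work must be served, so \eqref{eq:flow} gives $P_B\ge P_B^0:=1-(1-\rho_\tau)/\rho_\e$. The mean unused capacity is exactly $\rho_\e(P_B-P_B^0)$. For $0<\delta\le e^{-1}$, define
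\[
N^*(\delta)=\inf\{E[N]:\ P_B\le P_B^0+\delta\},\qquad \ell=\log(1/\delta),
\]
where the infimum is over admissible schedulers. Let $N^{\rm blind}(\delta)$ be the same infimum over size-blind ones.

The letter $C$ and the symbol $O(1)$ denote constants that depend only on the arrival rates, the size distributions and $c_{\min}$. In particular they do not depend on $\delta$, on $w$, or on the scheduler.

\subsection{Tolerant job sizes}

Let $H(y)=-\log P(B>y)$ and $Q(z)=\inf\{y:H(y)\ge z\}$. Then $Q(z)\le y$ if and only if $z\le H(y)$. Moreover $P(B\ge Q(z))\ge e^{-z}$, and $B$ is distributed as $Q$ applied to a unit exponential variable. We call $B$ \emph{regular} if one of the following holds.
\begin{itemize}
\item[{\bf R}.1] $B$ is bounded.
\item[{\bf R}.2] For some $a\in(0,1]$ and all large $z$, the ratio $Q(z)/z^a$ is non-decreasing and $Q(z)\le z^{1/a}$.
\item[{\bf R}.3] $Q(2z)/Q(z)\to\infty$ as $z\to\infty$.
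\end{itemize}
Exponential, gamma and Weibull laws satisfy {\bf R}.2. Lognormal and Pareto laws satisfy {\bf R}.3. More generally, a regularly varying hazard rate implies {\bf R}.2 or {\bf R}.3, since by Karamata's theorem $zQ'(z)/Q(z)$ then has a limit in $(0,\infty]$.

\section{Performance Characterization with Known Sizes}\label{sec:main}

\subsection{An exponent and a recursion}

Let $g_k(q)$ be the Laplace transform of the busy period of an M/M/1/$k$ queue with rates $\lambda_\e$ and $\mu_\e$. It satisfies
\begin{equation}\label{eq:g}
g_0=1,\qquad \mu_\e(1/g_k-1)=q+\lambda_\e(1-g_{k-1}).
\end{equation}
Put $\Theta(q)=q+\lambda_\e(1-g_K(q))$; in the limit system put $\Theta(q)=q/\nu$. In both cases $\Theta$ is increasing and concave, with $\Theta(0)=0$ and $\Theta'(0)=1/\nu$. Define $\eta>0$ by
\begin{equation}\label{eq:eta}
\eta=\Theta\big(\lambda_\tau(1-E[e^{-\eta B}])\big).
\end{equation}
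The right side is bounded and strictly concave in $\eta$, with slope $\bar\rho>1$ at zero. So there is exactly one positive solution. Finally, let
\begin{equation}\label{eq:rec}
z_0=1,\qquad z_{k+1}=z_k+\eta\,Q(z_k),\qquad J(\ell)=\min\{k:z_k\ge\ell\}.
\end{equation}

\subsection{Main results}

\begin{thm}\label{thm:lower}{\bf[Lower bound]}
Assume \eqref{eq:overload} and let $B$ be regular with $E[B^2]<\infty$. Every admissible scheduler with $P_B\le P_B^0+\delta$ has $E[N]\ge J(\ell)-C$.
\end{thm}

\begin{thm}\label{thm:upper}{\bf[Workload thresholds attain the bound]}
Under the same assumptions there is a constant $C_0$ such that WT$(w)$ with $w=(\ell+C_0)/\eta$ and SRPT service has $P_B\le P_B^0+\delta$ and $E[N]\le J(\ell)+C$. Consequently
\[
N^*(\delta)=J\big(\log(1/\delta)\big)+O(1).
\]
\end{thm}

Up to the additive constant, the eager class affects the frontier only through the number $\eta$. The next result specializes to the tolerant sizes of \cite{CKN}.

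\begin{thm}\label{thm:exp}{\bf[The value of size information]}
Assume \eqref{eq:overload}, let $B$ be exponential with rate $\mu_\tau$, and put $\kappa=1+\eta/\mu_\tau$. Then
\[
N^{\rm blind}(\delta)=\log_\kappa(1/\delta)+O(1),\qquad
N^*(\delta)=\log_\kappa\log(1/\delta)+O(1).
\]
The first value is attained by an occupancy threshold. The second is attained by WT$(w)$ with either SRPT or SJF service.
\end{thm}

In the limit system $\kappa=\bar\rho$. At a finite scale with $K=1$, for example, $\kappa$ is the root above one of
\[
\kappa=\rho_\tau\Big(1+\frac{\lambda_\e}{\mu_\e+\lambda_\tau(1-1/\kappa)}\Big).
\]
The tolerant schedulers of \cite{CKN} are serial (their Assumption {\bf B}.2) and size-blind ({\bf B}.3). Theorem~\ref{thm:exp} shows that serial service costs at most an additive constant, and that size-blindness accounts for the whole gap.

\subsection{Analysing the tolerant queue}

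The proofs rest on matching estimates for the work held in jobs below a given size. Let $W_y$ be the remaining work of the jobs whose \emph{original} size is at most $y$. Let $r(y)=\lambda_\tau E[B;B>y]$ be the load of the other jobs.

\begin{lemma}\label{lem:any}
Under any admissible scheduler with $P_B\le P_B^0+\delta$, for all $y\ge Q(1)$ and all real $x$,
\[
P(W_y\le x)\le Ce^{\eta x}\big(\delta+r(y)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:wt}
For every $w>0$, the system under WT$(w)$ regenerates at the empty state, with finite mean cycle length. In steady state, $E[(W-w)^+]\le C$ and $P(W\le w-x)\le Ce^{-\eta x}$ for all real $x$.
\end{lemma}

Next, consider the jobs whose \emph{remaining} size is less than $y$. Let $R_y$ be their total remaining size with the largest one omitted, and $R_y=0$ if there are none. Put $G_y=R_y+w-W$ and $y_0=\min\{Q(1),\nu/(4\lambda_\tau)\}$.

\begin{lemma}\label{lem:srpt}
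Under WT$(w)$ with SRPT, for all $y\ge y_0$ and all real $x$,
\[
P(B\ge y)\,P(G_y\ge x)\le Ce^{-\eta x}.
\]
\end{lemma}

Informally, for $z\le\ell$, every scheduler must hold about $z/\eta$ units of work in jobs smaller than $Q(z)$, and WT$(w)$ with SRPT holds no more. List the jobs in increasing order of size. Once their total reaches $z/\eta$, the next has size about $Q(z)$, which is the recursion \eqref{eq:rec}.

To obtain an additive constant, the errors at the different steps must not accumulate. The last lemma provides the margin for this. Define
\[
m(z)=-\log\int_z^\infty Q(t)e^{-t}\,dt .
\]
For $z\ge1$ we have $r(Q(z))\le\lambda_\tau e^{-m(z)}$ and $m(z)\le z+C$.

\begin{lemma}\label{lem:seq}
Assume {\bf R}.2 or {\bf R}.3. There are $\gamma>0$ and sequences $1\le v_k\le z_k\le u_k\le2z_k$ such that, for all $k\ge0$,
\[
U_k:=\eta\sum_{i<k}Q(u_i)\ \ge\ u_k+z_k^\gamma-C,\qquad
V_k:=\eta\sum_{i<k}Q(v_i)\ \le\ m(v_k)-z_k^\gamma+C .
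\]
\end{lemma}

Since $z_k\ge1+k\eta Q(1)$, the series $\sum_k\exp(-z_k^\gamma)$ converges. This permits a union bound over all steps at constant cost.

Lemmas~\ref{lem:any}--\ref{lem:srpt} are proved in Appendix~\ref{app:drift}. Lemma~\ref{lem:seq} and Theorems~\ref{thm:lower} and~\ref{thm:upper} are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:exp} in Appendix~\ref{app:exp}.

\section{Size-aware Pareto frontier}\label{sec:pareto}

Following \cite{CKN}, a family of schedulers is Pareto-complete if it spans the Pareto frontier. Workload thresholds have this property up to an additive constant.

\begin{cor}{\bf[Nearly Pareto-complete family]}
Assume \eqref{eq:overload} and let $B$ be regular with $E[B^2]<\infty$. For every admissible scheduler there is a $w$ such that WT$(w)$ with SRPT has no larger blocking probability, and has mean occupancy larger by at most $C$.
\end{cor}

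Indeed, $J(\ell)\to\infty$, so Theorem~\ref{thm:lower} shows that the given scheduler has $P_B>P_B^0$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\delta=P_B-P_B^0$. If this exceeds $e^{-1}$, apply Theorem~\ref{thm:upper} with $\delta=e^{-1}$ and note that $J(1)=0$.

\begin{cor}\label{cor:table}{\bf[Explicit frontiers]}
Assume \eqref{eq:overload}. Up to an additive constant, $N^*(\delta)$ is as follows, where $\ell=\log(1/\delta)$.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}\hline
Tolerant size distribution & $N^*(\delta)$\\\hline\hline
Deterministic, $B=b$ & $\ell/(\eta b)$\\\hline
$P(B>y)=e^{-y^\alpha}$, $\alpha>1$ & $\frac{\alpha}{(\alpha-1)\eta}\,\ell^{1-1/\alpha}+\frac{1}{2\alpha}\log\ell$\\\hline
Exponential & $\log_\kappa\ell$\\\hline
$P(B>y)=e^{-y^\alpha}$, $\alpha<1$ & $\log\log\ell\,/\log(1/\alpha)$\quad (for $\ell\ge e$)\\\hline
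Lognormal, or Pareto with index above $2$ & $\log^*\ell$\\\hline
\end{tabular}
\end{center}
\end{cor}

Here $\log^*\ell$ is the number of logarithms needed to bring $\ell$ down to at most one. The entries are computed in Appendix~\ref{app:table}.

\section{Concluding remarks}\label{sec:conc}

In the overloaded regime, and for regular finite-variance tolerant sizes, we have located the size-aware Pareto frontier up to an additive constant. With exponential sizes it lies exponentially below the size-blind frontier.

Our constants are not optimized, and are not claimed to be uniform as $\bar\rho\downarrow1$. The results therefore do not quantify the gain on the bounded frontier that arises when $\bar\rho<1$. Other open cases are irregular tolerant tails, non-exponential eager sizes at a finite scale, and schedulers that see only coarse estimates of the tolerant sizes.

\appendix

\section{Workload Estimates}\label{app:drift}

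The \emph{drift} of a process $Z$ is the process $D$ for which $Z_t-\int_0^tD_u\,du$ is a martingale. If $Z$ is stationary and both are integrable, then $E[D]=0$. The drift of a function $f(X)$ of the eager occupancy is
\[
\cL f(x)=\lambda_\e p\,\ind{x<K}\big(f(x+1)-f(x)\big)+\mu_\e s\,\big(f(x-1)-f(x)\big).
\]
In the limit system, functions of $X$ are constants and $\cL=0$.

\subsection{Two tools}

Put $q=\lambda_\tau(1-E[e^{-\eta B}])$, so that $\eta=\Theta(q)$.

\begin{lemma}\label{lem:f}
There is a function $f$ with $0<f_{\min}\le f\le1$ such that $\cL f+\eta(1-s)f\ge qf$ under every control, with equality under the greedy control.
\end{lemma}

\begin{proof}
In the limit system take $f=1$, and use $\eta\nu=q$. Otherwise write $g_k=g_k(q)$ and take $f(x)=\prod_{i=1}^xg_{K-i+1}$. Induction in \eqref{eq:g} shows that $g_k$ is non-increasing in $k$. By \eqref{eq:g} and $\eta=q+\lambda_\e(1-g_K)$,
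\begin{align*}
\frac{\cL f(x)}{f(x)}+\eta(1-s)
&=-\lambda_\e p(1-g_{K-x})+s\big[q+\lambda_\e(1-g_{K-x})\big]+(1-s)\big[q+\lambda_\e(1-g_K)\big]\\
&=q+\lambda_\e(1-p)(1-g_{K-x})+\lambda_\e(1-s)(g_{K-x}-g_K).
\end{align*}
This includes $x=0$, where $s=0$, and $x=K$, where $g_0=1$. The last two terms are non-negative, and both vanish under the greedy control.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $M$ be a bounded, positive, stationary process with bounded drift $D$. Suppose it jumps at a bounded rate and is absolutely continuous between jumps. Suppose also that, at rate at least $c\in(0,1)$, it jumps to a value at most $(1-c)M$. Then for every $\theta>0$,
\[
P(M\ge\theta)\le\frac{8E[D^+]}{c^3\theta}=\frac{8E[D^-]}{c^3\theta}.
\]
\end{lemma}

\begin{proof}
The equality holds because $E[D]=0$. Let $\chi(x)=\theta\log(1+x/\theta)$, so that $0<\chi'\le1$ and $\chi''(x)=-\theta/(\theta+x)^2$. The drift of $\chi(M)$ equals $\chi'(M)D$ plus the integral of
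\[
\chi(M')-\chi(M)-\chi'(M)(M'-M)
\]
against the rate of jumps from $M$ to $M'$. By concavity this integrand is never positive. If $M\ge\theta$ and $M'\le(1-c)M$, Taylor's formula bounds it by $-\theta c^2M^2/(2(\theta+M)^2)\le-\theta c^2/8$. Taking expectations gives $0\le E[D^+]-\theta c^3P(M\ge\theta)/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:any}}

Let $\sigma_y\le1-s$ be the speed given to jobs of original size at most $y$. Since $W_y\le yN$ is integrable, $E[\sigma_y]=\rho_\tau-r(y)$. By \eqref{eq:flow},
\[
E[1-s-\sigma_y]\le\rho_\e\delta+r(y).
\]
The process $M=f(X)e^{-\eta W_y}\le1$ has drift
\[
D=e^{-\eta W_y}\Big(\cL f+\eta\sigma_yf-\lambda_\tau E[1-e^{-\eta B};B\le y]\,f\Big)\ \ge\ -\eta(1-s-\sigma_y),
\]
by Lemma~\ref{lem:f}. Hence $E[D^-]\le C(\delta+r(y))$.

Each arrival of size $B\le Q(1)$ multiplies $M$ by $e^{-\eta B}$. So Lemma~\ref{lem:tail} applies with a constant $c$ that does not depend on $y$. Take $\theta=f_{\min}e^{-\eta x}$. \qed

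\subsection{Proof of Lemma~\ref{lem:wt}}

Under WT$(w)$ the pair $(W,X)$ is Markov, whatever the tolerant service order. Let $Y=(W+X/\mu_\e-w-K/\mu_\e)^+$, or $Y=(W-w)^+$ in the limit system.

If $Y>0$ then $W>w$, so no eager job is admitted and $W+X/\mu_\e$ has drift $\rho_\tau-1$. We have $((u+\Delta)^+)^2\le(u^+)^2+2u^+\Delta+\Delta^2$ and $E[B^2]<\infty$. Therefore the drift of $Y^2$ is at most $-2(1-\rho_\tau)Y+C$ in every state.

From any bounded set of states, the system empties within a fixed time with probability bounded below. The Foster--Lyapunov criterion \cite{MT} now gives a finite mean return time to the empty state, and $2(1-\rho_\tau)E[Y]\le C$. Thus $E[(W-w)^+]\le C$.

The bounded process $M=f(X)e^{\eta(w-W)}$ has drift
\[
D=e^{\eta(w-W)}\big(\cL f+\eta(1-s)\ind{W>0}f-qf\big).
\]
When $W\le w$ the control is greedy, so $D\le0$ by Lemma~\ref{lem:f}. When $W>w$ we have $D\le C$. Apply Lemma~\ref{lem:tail} with $\theta=f_{\min}e^{\eta x}$. \qed

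\subsection{Proof of Lemma~\ref{lem:srpt}}

Under SRPT, a job's remaining size can fall below $y$ only when no other job is below $y$. Such a crossing leaves $R_y=0$, so $R_y$ is continuous between arrivals. The process $G_y=R_y+w-W\le w$ therefore evolves as follows.
\begin{itemize}
\item While $R_y>0$, at least two jobs are below $y$ and the smallest is served. Then $R_y$ and $W$ decrease together, and $G_y$ is constant.
\item While $R_y=0$, we have $G_y=w-W$, which increases at rate at most one.
\item An arrival of size $B<y$ raises $W$ by $B$ and $R_y$ by at most $B$. It does not increase $G_y$.
\item An arrival of size $B\ge y$ lowers $G_y$ by $B\ge y_0$.
\end{itemize}
Hence the bounded process $(G_y-x)^+$ has drift at most
\[
\ind{w-W\ge x}-\lambda_\tau y_0P(B\ge y)\ind{G_y\ge x+y_0}.
\]
Take expectations, apply Lemma~\ref{lem:wt}, and replace $x$ by $x-y_0$. \qed

\subsection{Very small jobs}

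Bounds on work do not control the number of very small jobs, so we count those separately.

\begin{lemma}\label{lem:small}
Let $n_0$ be the number of tolerant jobs with remaining size less than $y_0$. Under WT$(w)$ with SRPT or SJF, $E[n_0]\le C$.
\end{lemma}

\begin{proof}
Let $h(x)$ be $\nu$ times the mean time for the M/M/1/$K$ queue to empty from state $x$. The function $h$ is increasing, and $\lambda_\e h(1)=1-\nu$. So $\cL h\le(1-s)-\nu$ under WT$(w)$. By optional stopping, over a period between two stopping times with bounded length $T$,
\begin{equation}\label{eq:cap}
E[\text{capacity left to the tolerant class}]\ge\nu E[T]-C,
\end{equation}
conditionally on the past. In the limit system \eqref{eq:cap} is immediate.

Call a job \emph{small} if its original size is less than $y_0$. Let $n$ be the number of small jobs and $Z\le y_0n$ their remaining work. Note that $E[Z]\le E[W]<\infty$. Under either discipline at most one other job has remaining size less than $y_0$, so $n_0\le n+1$.

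While a given small job is present, at most one non-small job receives service. Let $\xi$ be the remaining size of that job. Under SRPT we have $\xi\le y_0$. Under SJF it is the job already in service. By \eqref{eq:cap}, a job of size $B$ stays in service for a mean time of at most $(B+C)/\nu$, so $E[\xi]\le\lambda_\tau E[B(B+C)]/\nu$. In both cases $E[\xi]\le C$.

Let $T$ be the sojourn time of a small job. During it, all leftover capacity goes to small jobs or to the one other job. By \eqref{eq:cap} and PASTA, for every $t$,
\[
\nu E[T\wedge t]-C\le E[Z]+E[\xi]+y_0+\lambda_\tau y_0E[T\wedge t].
\]
Since $\lambda_\tau y_0\le\nu/4$, Little's law gives $E[n]\le\frac{4\lambda_\tau}{3\nu}(E[Z]+C)$. Then $E[Z]\le y_0E[n]\le(E[Z]+C)/3$. So $E[Z]\le C$, and hence $E[n]\le C$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}}\label{app:main}

Write $J=J(\ell)$. Under WT$(w)$, capacity is unused only when $W=0$. So Lemma~\ref{lem:wt} gives
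\[
\rho_\e(P_B-P_B^0)\le P(W=0)\le Ce^{-\eta w}.
\]
We fix $C_0\ge0$ so that $w=(\ell+C_0)/\eta$ yields $P_B\le P_B^0+\delta$. It remains to bound $E[N]$.

\subsection{Proof of Lemma~\ref{lem:seq}}

Recall that $z_k=1+\eta\sum_{i<k}Q(z_i)\to\infty$.

Under {\bf R}.2, put $\gamma=a/6$, $d_k=z_k^\gamma$, $u_k=z_k+d_k$ and $v_k=\max\{1,z_k-d_k\}$. Since $Q(z)/z^a$ is eventually non-decreasing, for large $i$ both $Q(u_i)-Q(z_i)$ and $Q(z_i)-Q(v_i)$ are at least $\frac a2Q(z_i)d_i/z_i$. Moreover
\[
\eta\sum_{i<k}\frac a2\,\frac{Q(z_i)d_i}{z_i}
=\frac a2\sum_{i<k}(z_{i+1}-z_i)z_i^{\gamma-1}
\ge\frac a2\int_1^{z_k}z^{\gamma-1}dz=3(d_k-1).
\]
Hence $U_k\ge u_k+2d_k-C$ and $V_k\le v_k-2d_k+C$. The polynomial bound on $Q$ gives $m(v_k)\ge v_k-C\log(1+z_k)\ge v_k-d_k-C$. Both claims follow.

Under {\bf R}.3, put $\gamma=1/2$, $u_k=2z_k$ and $v_k=\max\{1,z_k/2\}$. Then $Q(u_i)/Q(z_i)\to\infty$ and $Q(v_i)/Q(z_i)\to0$. Summing over $i$ gives $U_k/z_k\to\infty$ and $V_k/z_k\to0$. By Cauchy--Schwarz, $e^{-m(z)}\le E[B^2]^{1/2}e^{-z/2}$, so $m(v_k)\ge z_k/4-C$. Again both claims follow. \qed

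\subsection{The lower bound under {\bf R}.2 or {\bf R}.3}

For $k<J$ we have $m(v_k)\le z_k+C\le\ell+C$, and so $\delta+r(Q(v_k))\le Ce^{-m(v_k)}$. Lemmas~\ref{lem:any} and~\ref{lem:seq} give, for $t\ge0$,
\[
P\big(\eta W_{Q(v_k)}\le V_k-t\big)\le Ce^{V_k-t-m(v_k)}\le Ce^{-t}\exp(-z_k^\gamma).
\]
By a union bound, $\Xi=\max_{k<J}(V_k-\eta W_{Q(v_k)})^+$ has $E[\Xi]\le C$. Let $k_0$ be the first index with $V_{k_0}>\Xi$. Then $k_0\le1+\Xi/(\eta Q(1))$.

Order the jobs present by original size. We claim that for $k_0\le k<J$ there is a job in position $k-k_0+1$, and that its original size is at most $Q(v_k)$. Suppose this holds for the indices below $k$. Then the first $k-k_0$ jobs have total original size at most
\[
(V_k-V_{k_0})/\eta<(V_k-\Xi)/\eta\le W_{Q(v_k)}.
\]
They cannot account for all of $W_{Q(v_k)}$, so some further job has original size at most $Q(v_k)$. This proves the claim.

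Hence $N\ge J-k_0$, and $E[N]\ge J-C$. \qed

\subsection{The upper bound under {\bf R}.2 or {\bf R}.3}\label{app:up}

Lemmas~\ref{lem:srpt} and~\ref{lem:seq} give, for $t\ge0$,
\[
P\big(\eta G_{Q(u_k)}\ge U_k+t\big)\le Ce^{u_k-U_k-t}\le Ce^{-t}\exp(-z_k^\gamma).
\]
Put $\Xi=\eta(W-w)^++\sup_k(\eta G_{Q(u_k)}-U_k)^+$. By a union bound and Lemma~\ref{lem:wt},
\begin{equation}\label{eq:Xi}
E[\Xi]\le C,\qquad \eta W\le\eta w+\Xi,\qquad \eta R_{Q(u_k)}\le U_k+\Xi\quad\text{for all }k.
\end{equation}

Let $x_1\le\dots\le x_N$ be the remaining sizes, and $S_j=x_1+\dots+x_j$. Let $j_0$ be the first index with $\eta S_{j_0}>\Xi$, or $j_0=N$ if there is none. Then $j_0\le n_0+1+\Xi/(\eta y_0)$. By Lemma~\ref{lem:small}, $E[j_0]\le C$.

Suppose $j_0<N$. We claim that $\eta S_{j_0+k}>U_k+\Xi$ for $0\le k\le N-j_0$. This holds for $k=0$. Suppose it holds for some $k<N-j_0$. If $x_{j_0+k+1}<Q(u_k)$, then $R_{Q(u_k)}\ge S_{j_0+k}$, which contradicts \eqref{eq:Xi}. So $x_{j_0+k+1}\ge Q(u_k)$, and the claim holds for $k+1$.

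Taking $k=N-j_0$ gives $U_{N-j_0}<\eta W-\Xi\le\ell+C_0$. For $k\ge J$ we have $U_k\ge z_k-1\ge\ell-1+(k-J)\eta Q(1)$. Therefore $N-j_0\le J+C$, and $E[N]\le J+C$. \qed

\subsection{Both bounds under {\bf R}.1}

Let $B\le b$, and put
\[
I=\frac1\eta\int_{Q(1)}^\infty\frac{\min\{H(y),\ell\}}{y^2}\,dy
=\frac1{\eta Q(1)}+\int_1^\ell\frac{dz}{\eta Q(z)},
\]
where the equality is Fubini's theorem. The integral of $1/(\eta Q)$ over $[z_k,z_{k+1}]$ lies between $Q(z_k)/Q(z_{k+1})$ and $1$. Also $\sum_k(1-Q(z_k)/Q(z_{k+1}))\le b/Q(1)$. Hence $I=J+O(1)$.

\emph{Lower bound.} A job with original size $B$ and remaining size $x$ contributes $x/B\le1$ to $\int_0^\infty W_yy^{-2}dy$. So $N$ is at least this integral. Since $r(y)\le\lambda_\tau be^{-H(y)}$, Lemma~\ref{lem:any} gives $\eta E[W_y]\ge\min\{H(y),\ell\}-C$ for $y\ge Q(1)$. Thus $E[N]\ge I-C$.

\emph{Upper bound.} For every $x>0$ we have $1=x\int_x^\infty y^{-2}dy$. Summing over the jobs with remaining size $x\ge y_0$ gives
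\[
N-n_0\le\int_{y_0}^\infty\min\{R_y+b,\,W\}\,y^{-2}dy .
\]
Lemmas~\ref{lem:wt} and~\ref{lem:srpt} give $\eta E[W]\le\ell+C$ and $\eta E[R_y]\le H(y)+C$. Also $H(y)<1$ for $y<Q(1)$. With Lemma~\ref{lem:small}, $E[N]\le I+C$. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Here $Q(z)=z/\mu_\tau$, so $z_k=\kappa^k$ and $J(\ell)=\lceil\log_\kappa\ell\rceil$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the statements about $N^*$ and SRPT.

\subsection{Size-blind schedulers}

Let $\sigma\le1-s$ be the total tolerant speed. Under a size-blind scheduler, tolerant departures have intensity $\mu_\tau\sigma$ given the observed history, and $E[\sigma]=\rho_\tau$. We have $\mu_\tau(\kappa-1)=\eta$ and $\lambda_\tau(1-1/\kappa)=q$. So $f(X)\kappa^{-N}$ has drift
\[
\kappa^{-N}(\cL f+\eta\sigma f-qf)\ge-\eta(1-s-\sigma).
\]
As $E[1-s-\sigma]\le\rho_\e\delta$, Lemma~\ref{lem:tail} gives $P(N\le n)\le C\kappa^n\delta$. Hence $E[N]\ge\log_\kappa(1/\delta)-C$.

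Conversely, replace the test $W\le w$ in WT$(w)$ by $N\le L$, and serve tolerant jobs in order of arrival. Repeat the proof of Lemma~\ref{lem:wt}, with $W-w$ replaced by $(N-L)/\mu_\tau$ in $Y$ and with $M=f(X)\kappa^{L-N}$. This gives $E[N]\le L+C$ and $P(N=0)\le C\kappa^{-L}$. So some $L=\log_\kappa(1/\delta)+O(1)$ meets the blocking constraint.

\subsection{Non-pre-emptive service}

Under SJF the process $(W,X)$, and hence $P_B$, is the same as under SRPT. Define $R_y$ using the waiting jobs only. It suffices to find a variable $\Xi\ge0$ satisfying \eqref{eq:Xi}. The argument of Appendix~\ref{app:up} then bounds the number of waiting jobs, which is at least $N-1$.

Fix $y\ge y_0$ and call a job \emph{large} if its size is at least $y$. Let $A_y$ be the total size of the large waiting jobs. A job that finds the queue empty is regarded as joining the waiting room and then starting at once.

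The process $w-A_y$ falls by at least $y_0$ at each large arrival. It rises only when a large job starts. At such a time, if the job has size $B'$, every other job present is large and waiting. So the new value is $w-W+B'$. Balancing the mean increase and decrease of the bounded process $(w-A_y-x-x')^+$ over $[0,1]$ gives, for $x,x'\ge0$,
\[
\lambda_\tau y_0e^{-\mu_\tau y}\,P(w-A_y\ge x+x'+y_0)
\le E\sum\big[(w-W-x)^++(B'-x')^+\big],
\]
where the sum is over the starts of large jobs in $[0,1]$.

There are at most $1+1/y_0$ such starts, and $W$ falls by at most one during $[0,1]$. By Lemma~\ref{lem:wt}, the first terms contribute at most $Ce^{-\eta x}$. Every job starts exactly once, so the second terms contribute at most $\lambda_\tau E[(B-x')^+]\le Ce^{-\mu_\tau x'}$.

For an integer $i\ge1$ and $t\ge0$, take $y=Q(i)$, $x=(i+t)/\eta$ and $x'=(i+t)/\mu_\tau$. Then
\[
P\big(\eta(w-A_{Q(i)})\ge\kappa(i+t)+\eta y_0\big)\le Ce^{-t}.
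\]
By a union bound and Lemma~\ref{lem:wt}, there is $\Xi_1\ge\eta(W-w)^+$ with $E[\Xi_1]\le C$ such that
\[
\eta(W-A_{Q(i)})\le\kappa(i+2\log i)+\Xi_1\quad\text{for all }i\ge1.
\]

Let $x_1\le x_2\le\cdots$ be the waiting sizes, with partial sums $S_j$. For $i=\lfloor\mu_\tau x_{j+1}\rfloor+1$ we have $x_{j+1}<Q(i)$, and so $S_{j+1}\le W-A_{Q(i)}$. Subtract $\eta x_{j+1}$ and use $\kappa\mu_\tau-\eta=\mu_\tau$ to get
\[
\eta S_j\le\mu_\tau x_{j+1}+\kappa+2\kappa\log(\mu_\tau x_{j+1}+1)+\Xi_1 .
\]
It follows that $\eta R_{Q(z)}\le z+\kappa+2\kappa\log(z+1)+\Xi_1$ for all $z\ge1$. For $z=u_k\le2z_k$, Lemma~\ref{lem:seq} shows that this is at most $U_k+\Xi_1+C$. So \eqref{eq:Xi} holds with $\Xi=\Xi_1+C$. \qed

\section{Proof of Corollary~\ref{cor:table}}\label{app:table}

By Theorem~\ref{thm:upper} it suffices to evaluate $J$. The deterministic and exponential cases are immediate from \eqref{eq:rec}.

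For Weibull sizes, $Q(z)=z^{1/\alpha}$. If $\alpha>1$, let
\[
\Phi(z)=\frac{\alpha}{(\alpha-1)\eta}z^{1-1/\alpha}+\frac1{2\alpha}\log z,\qquad e_k=\eta z_k^{1/\alpha-1}.
\]
Since $z_{k+1}=z_k(1+e_k)$, a Taylor expansion gives $\Phi(z_{k+1})-\Phi(z_k)=1+O(e_k^2)$. As $e_k\to0$, this first shows that $\Phi(z_k)\sim k$, so $e_k=O(1/k)$. The errors are then summable, and $\Phi(z_k)=k+O(1)$.

If $\alpha<1$, then $\log z_{k+1}=\alpha^{-1}\log z_k+O(1)$ and $z_k\to\infty$. Hence $\log\log z_k=k\log(1/\alpha)+O(1)$ for $k\ge1$.

For lognormal and Pareto sizes, $\exp(z_k^{1/3})\le z_{k+1}\le\exp(z_k^2)$ for large $k$. So eventually $z_{k+1}^{1/4}\ge\exp(z_k^{1/4})$ and $z_{k+1}^3\le\exp(z_k^3)$. These give $\log^*z_k=k+O(1)$. \qed

\end{document}
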